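# Lagrange Multipliers in the Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanzetti, Terpin, and Dörfler proved that, under a constraint qualification and a normal compactness assumption, a constrained local minimizer in the Wasserstein space has a multiplier: a plan that is both a subgradient of the objective and the negative of a strong normal to the feasible set. We determine how far this rule can be strengthened by restricting the multiplier at an absolutely continuous minimizer. For every divergence-free field, some multiplier has nonpositive inner product with it. Conversely, every compact set of plans with this property is a Hausdorff limit of multiplier sets of problems with Lipschitz objectives. Hence the rule can be confined to a closed class of plans exactly when the class contains one of these half-spaces. In particular, at the standard Gaussian in the plane, all multipliers can be arbitrarily close to two opposite rotations, which are orthogonal to the tangent space. We also show that, at an absolutely continuous measure, a plan is the unique multiplier of some problem exactly when its barycenter is a limit of gradients.

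## 1 Main result

Let $\bar\mu$ be a local solution of

$$\inf_{\mu\in\mathcal C}\mathcal J(\mu),\qquad \mathcal C\subseteq\mathcal P_2(\mathbb R^d).\tag{1.1}$$

The main theorem of [1] states that, under hypotheses recalled in Definition 2.2, the *multiplier set*

$$\mathcal M(\mathcal J,\mathcal C):=\partial\mathcal J(\bar\mu)\cap\big(-\mathrm N^s_{\mathcal C}(\bar\mu)\big)\tag{1.2}$$

is nonempty. Its elements are *variations*, that is, joint laws of a position distributed as $\bar\mu$ and a velocity. They are limits of tangent vectors at nearby measures, and it is noted in [1] that such limits may leave the tangent space. This raises the question of whether non-tangent limits are ever needed. More generally, which classes of variations always contain a multiplier?

**Informal theorem** (The possible multiplier rules). *Let $\bar\mu$ be absolutely continuous. A closed class of variations contains a multiplier of every problem satisfying these hypotheses at $\bar\mu$ if and only if it contains a half-space*

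$$\Big\{\xi\ \Big|\ \int\langle \upsilon,w(x)\rangle\,\mathrm d\xi(x,\upsilon)\le0\Big\},\qquad\text{where }w\in L^2(\bar\mu),\ \operatorname{div}(w\bar\mu)=0 .$$

For a simple instance, let $\bar\mu$ be the standard Gaussian on $\mathbb R^2$ and $w(x)=(-x_2,x_1)$. The flow of $w$ preserves $\bar\mu$, so the gradient of any differentiable functional at $\bar\mu$ has zero angular momentum. For nonsmooth problems, one multiplier has nonpositive angular momentum and one has nonnegative angular momentum. However, there may be none in between: we construct problems whose multipliers are all as close as we like to $w$ or to $-w$.

### 1.1 Introduction to the broader context

**Using optimality conditions.** To discard a candidate $\bar\mu$, one shows that (1.2) is empty. At an absolutely continuous measure all tangent vectors are limits of gradient fields, so it is tempting to search only among those. Our examples show that such a search can discard the unique global minimizer. So can a search over all vector fields.

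**Symmetry.** A functional of a law is a function of a random variable that is invariant under relabeling. Gradients are orthogonal to the orbits of this symmetry. The informal theorem describes what remains of this orthogonality for multipliers of nonsmooth problems.

### 1.2 Related work

The closest work is [1], which builds on the subdifferentials and tangent spaces of [2, 3] and on the variational analysis of [4]. Aussedat [5] describes the centered part of the tangent space at any measure. Bertucci [6] proposes treating all variations as tangent vectors and draws an analogy with Young measures. Urrea and Treumún [7] develop a Clarke subdifferential made of vector fields and prove a nonsmooth maximum principle.

In Euclidean spaces, Henrion [8] realizes every compact set, up to homeomorphism, as the limiting subdifferential of a Lipschitz function. Bartl and Fabian [9] realize every nonempty compact convex set of matrices as a Clarke Jacobian. We know of no earlier description of the sets (1.2), and of no earlier problem in which (1.2) is nonempty but has no tangent element.

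### 1.3 More details on our contributions

First, we strengthen the multiplier rule of [1] at every measure (Theorem 3.1). Second, at absolutely continuous measures, we identify the compact Hausdorff limits of multiplier sets (Theorem 3.2) and deduce the informal theorem (Corollary 3.3). This is our main construction. Third, at such measures, we characterize unique multipliers exactly (Theorem 3.4). The proofs are in the appendices.

## 2 Subgradients and variational geometry

We restate the notions of [1, Section 2] in terms of random variables, using Lions' lift [10].

### 2.1 Preliminaries

Let $H=L^2((0,1);\mathbb R^d)$, with closed unit ball $\mathbb B$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ both in $H$ and in the space $L^2(\mu)$ of vector fields. On $\mathbb R^d$ we use the norms $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$.

If $X\in H$ has law $\mu$, we write $X\sim\mu$ and $\mathcal J(X)=\mathcal J(\mu)$, and $X\in\mathcal C$ means $\mu\in\mathcal C$. A pair $(X,Y)$ is *optimal* if $\|X-Y\|$ equals the distance $W_2$ between the two laws. Joint laws with a common marginal can be glued and then realized on $(0,1)$. Unless stated otherwise, topological notions for measures refer to $W_2$.

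### 2.2 Variations

Let $\mathcal V_\mu\subseteq\mathcal P_2(\mathbb R^{2d})$ be the set of laws of pairs $(X,V)$ with $X\sim\mu$. Scalars and the addition of fields act on $V$. For $\xi=\operatorname{law}(X,V)$ and $v\in L^2(\mu)$, set

$$[v]=\operatorname{law}(X,v(X)),\qquad\langle\xi,v\rangle=\langle V,v(X)\rangle,\qquad\|\xi-v\|=\|V-v(X)\| .$$

Approximating $v$ by Lipschitz fields shows that $\xi+v$, $\langle\xi,v\rangle$, and $\|\xi-v\|$ are continuous in $\xi\in\mathcal V_\mu$. The *barycenter* of $\xi$ is $b_\xi(x)=\mathbb E[V\mid X=x]$.

Let $\mathcal G_\mu$ be the closure of $\{\nabla\varphi\mid\varphi\in C_c^\infty\}$ in $L^2(\mu)$. Then $\mathcal G_\mu^\perp$ consists of the fields with $\operatorname{div}(w\mu)=0$.

The *tangent space* is the closure of the variations for which $(X,X+tV)$ is optimal for small $t>0$. This closure is taken in the distance $\inf\{\|V-V'\|\mid (X,V)\sim\xi,\ (X,V')\sim\xi'\}$. For absolutely continuous $\mu$, the tangent space is $\{[v]\mid v\in\mathcal G_\mu\}$ [2, 3].

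### 2.3 Subgradients and normals

**Definition 2.1** (Subgradients and normals). Let $\mathcal J(\mu)$ be finite. A tangent variation $\xi$ at $\mu$ is a *regular subgradient*, written $\xi\in\hat\partial\mathcal J(\mu)$, if

$$\mathcal J(X+k)\ge\mathcal J(X)+\langle V,k\rangle-o(\|k\|)$$

uniformly over all triples with $(X,V)\sim\xi$ and $(X,X+k)$ optimal. It is *strong* if this holds without the optimality requirement. A *strong regular normal* to $\mathcal C$ is a strong regular subgradient of the function equal to $0$ on $\mathcal C$ and $+\infty$ elsewhere.

The cone $\mathrm N^s_{\mathcal C}(\bar\mu)$ consists of the limits of strong regular normals at points $\mu_n\to\bar\mu$. Next, consider sequences $\xi_n\in\hat\partial\mathcal J(\mu_n)$ with $\mu_n\to\bar\mu$ and $\mathcal J(\mu_n)\to\mathcal J(\bar\mu)$. Their limits form $\partial\mathcal J(\bar\mu)$, and the limits of $t_n\xi_n$ with $t_n\searrow0$ are the *horizon subgradients*.

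Let $|\partial\mathcal J|(\mu)=\limsup_{\nu\to\mu}(\mathcal J(\mu)-\mathcal J(\nu))_+/W_2(\mu,\nu)$. Define $\operatorname{lip}\mathcal J(\mu)$ in the same way with the absolute value. Then

$$|\partial\mathcal J|(\mu)\le\|\xi\|\le\operatorname{lip}\mathcal J(\mu)\qquad\text{for }\xi\in\hat\partial\mathcal J(\mu).\tag{2.1}$$

The first bound is Cauchy–Schwarz. For the second, test with optimal displacements $k=tV'$, where $V'$ is close to $V$.

**Definition 2.2** (Admissible problem). The problem $(\mathcal J,\mathcal C)$ is *admissible at* $\bar\mu$ if:

1. $\mathcal J:\mathcal P_2(\mathbb R^d)\to(-\infty,+\infty]$ is lower semicontinuous, $\mathcal C$ is closed, and $\bar\mu$ is a local minimizer of (1.1) with finite value.
2. $\mathcal C$ is *sequentially normally compact* (SNC) at $\bar\mu$: narrowly convergent strong regular normals at points $\mu_n\to\bar\mu$ converge in $W_2$.
3. No nonzero horizon subgradient at $\bar\mu$ belongs to $-\mathrm N_{\mathcal C}^s(\bar\mu)$.

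By (2.1), the third condition holds for every locally Lipschitz objective.

**Comparison with the literature.** In [1], horizon subgradients are defined through horizontal normals to the epigraph. Appending the position $\mathcal J(\mu_n)$ and the velocity $-t_n$ to $t_n\xi_n$ gives a regular normal to the epigraph. Thus our horizon subgradients are among theirs, and their constraint qualification implies ours.

## 3 Optimality conditions

Fix $\bar\mu$, and write $\mathcal V=\mathcal V_{\bar\mu}$ and $\mathcal G=\mathcal G_{\bar\mu}$. For $w\in\mathcal G^\perp$, including $w=0$, let

$$\mathcal H_w=\{\xi\in\mathcal V\mid\langle\xi,w\rangle\le0\}.$$

We call a subset of $\mathcal V$ *balanced* if it meets every $\mathcal H_w$.

**Theorem 3.1** (Half-space rule). *Let $(\mathcal J,\mathcal C)$ be admissible at $\bar\mu\in\mathcal P_2(\mathbb R^d)$. Then:*

*(i) The set $\mathcal M(\mathcal J,\mathcal C)$ is balanced.*

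*(ii) If $0<c<|\partial\mathcal J|(\bar\mu)$, some multiplier $\xi$ satisfies $\|\xi-w\|\ge c$ for all $w\in\mathcal G^\perp$.*

Our main result is a converse to (i).

**Theorem 3.2** (Realization of balanced sets). *Let $\bar\mu$ be absolutely continuous and let $\mathcal S\subseteq\mathcal V$ be nonempty and compact. Then $\mathcal S$ is a Hausdorff limit of multiplier sets of problems admissible at $\bar\mu$ if and only if $\mathcal S$ is balanced. Each approximating problem can be chosen with $\mathcal J$ Lipschitz and*

$$\mathcal J(\mu)\ge\mathcal J(\bar\mu)+c'\,W_2(\mu,\bar\mu)\quad\text{on }\mathcal C,\qquad\text{for some }c'>0 .$$

**Corollary 3.3** (The possible multiplier rules). *Let $\bar\mu$ be absolutely continuous and let $\mathcal K\subseteq\mathcal V$ be closed. Every problem admissible at $\bar\mu$ has a multiplier in $\mathcal K$ if and only if $\mathcal K\supseteq\mathcal H_w$ for some $w\in\mathcal G^\perp$.*

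For singletons, no approximation is needed.

**Theorem 3.4** (Unique multipliers). *Let $\bar\mu$ be absolutely continuous and $\xi\in\mathcal V$. Some problem admissible at $\bar\mu$ has $\mathcal M(\mathcal J,\mathcal C)=\{\xi\}$ if and only if $b_\xi\in\mathcal G$. The objective can be chosen locally Lipschitz, with $\bar\mu$ its unique global minimizer over $\mathcal C$.*

### 3.1 Discussion

**How a rotation becomes a multiplier.** Cut $\bar\mu$ into small cubes and open gaps between them. On the resulting support, every smooth field is nearly a gradient, because the potential may jump across the gaps. We build a Lipschitz curve of such measures issuing from $\bar\mu$. Around it we remove an infeasible region whose faces have the prescribed normals. The edges of this region are re-entrant for the feasible set, so normals of different faces are never averaged. Finally, we pair an $L^1$ bound on the normals with an $L^\infty$ bound on the speed of the curve. This fixes the length of the multipliers.

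**Comparison with the literature.** Our results concern strengthenings of the condition $\mathcal M(\mathcal J,\mathcal C)\ne\emptyset$. They do not conflict with conditions obtained by averaging or convexifying subgradients, as in [7].

**Scope.** Theorems 3.2 and 3.4 and Corollary 3.3 assume absolute continuity. They use the strong normal cone, as does the main theorem of [1]. Beyond singletons, we describe multiplier sets only up to closure, and Example 3.5 shows that the closure adds new sets.

### 3.2 Pedagogical examples

**Example 3.5** (No tangent multiplier). Let $\bar\mu$ be the standard Gaussian on $\mathbb R^2$ and $w(x)=(-x_2,x_1)\in\mathcal G^\perp$. The set $\{[w],[-w]\}$ is balanced. For each $\varepsilon\in(0,1)$, Theorem 3.2 gives a problem in which every multiplier satisfies $\|\xi-w\|\le\varepsilon$ or $\|\xi+w\|\le\varepsilon$. Since $\|w\|^2=2$, we get $|\langle\xi,w\rangle|\ge2-\sqrt2\,\varepsilon>0$. No multiplier is tangent, or even has a tangent barycenter.

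The value $\varepsilon=0$ is impossible. If $|\partial\mathcal J|(\bar\mu)=0$, then $[0]$ is a multiplier. Otherwise, Theorem 3.1(ii) gives a multiplier other than $[\pm w]$.

**Example 3.6** (The real line). For $d=1$, a finite measure $w\bar\mu$ with zero derivative vanishes, so $\mathcal G=L^2(\bar\mu)$. If $\bar\mu$ is absolutely continuous, every variation is therefore the unique multiplier of some problem. This includes pure noise, $\bar\mu\times\mathcal N(0,1)$. No proper subset of $\mathcal V$, closed or not, suffices for the multiplier rule.

## A Auxiliary technical results

These four lemmas are variants of known facts; see [2, Section 8.5] for the first and [11] for the second.

**Lemma A.1** (Divergence-free fields). *Let $w\in\mathcal G_\mu^\perp$. There are $X_t\sim\mu$ with $(X_t-X_0)/t\to w(X_0)$ in $H$ as $t\searrow0$. Moreover, $\langle w(X),k\rangle=0$ whenever $X\sim\mu$ and $(X,X+k)$ is optimal. Consequently, $b_\xi\in\mathcal G_\mu$ for every tangent $\xi$.*

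*Proof.* The constant curve $\mu$ solves the continuity equation with velocity $w$. The superposition principle [2, Theorem 8.2.1] gives a process with $X_t\sim\mu$ and $X_t=X_0+\int_0^tw(X_s)\,\mathrm ds$. Approximating $w$ in $L^2(\mu)$ by Lipschitz fields shows that $w(X_s)\to w(X_0)$ in $H$. This proves the first claim.

For the second, glue so that $X=X_0$. Optimality gives $\|k-(X_t-X_0)\|\ge\|k\|$, hence $\langle w(X),k\rangle\le0$. The same holds for $-w$. The last claim follows by passing to the closure. ∎

**Lemma A.2** (Barycenters). *If $\xi\in\hat\partial\mathcal J(\mu)$, then $\mathcal J(X+k)\ge\mathcal J(X)+\langle b_\xi(X),k\rangle-o(\|k\|)$, uniformly over all $X\sim\mu$ and $k\in H$.*

*Proof.* Let $(X',X'+k')$ be an optimal pair with the same marginals as $(X,X+k)$, so $\|k'\|\le\|k\|$. Take $(X',V)\sim\xi$ with $V$ conditionally independent of $k'$ given $X'$. This gives the inequality with $\langle b_\xi(X'),k'\rangle$.

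By Lemma A.1, for each $\varepsilon>0$ there is $\varphi\in C_c^\infty$ with $\|b_\xi-\nabla\varphi\|\le\varepsilon$. Both $\langle\nabla\varphi(X'),k'\rangle$ and $\langle\nabla\varphi(X),k\rangle$ equal $\mathbb E\varphi(X+k)-\mathbb E\varphi(X)+O(\|k\|^2)$. The two pairings with $b_\xi$ thus differ by at most $2\varepsilon\|k\|+O(\|k\|^2)$. ∎

**Lemma A.3** (Proximal subgradients). *Suppose $\mathcal J(X)$ is finite and, for some $a,\rho>0$,*

$$\mathcal J(X+k)\ge\mathcal J(X)+\langle V,k\rangle-a\|k\|^2\quad\text{whenever }\|k\|<\rho .$$

*Then $\operatorname{law}(X,V)$ is a strong regular subgradient.*

*Proof.* If $(X',V')$ has the law of $(X,V)$, then $(X',V')\circ\theta_n\to(X,V)$ in $L^2$ for some measure-preserving maps $\theta_n$ [10, Lemma 5.23]. Testing at $(X'+k)\circ\theta_n$ shows that the hypothesis also holds for $(X',V')$.

It remains to prove tangency. If $(X,X+tV)$ is not optimal, gluing gives such a pair $(X',V')$ and a $k$ with $\operatorname{law}(X'+k)=\operatorname{law}X$ and $\|k-tV'\|<t\|V\|$. Then $\|k\|<2t\|V\|$. For small $t$ we obtain $\|k\|^2<2t\langle V',k\rangle\le2ta\|k\|^2$, a contradiction. ∎

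**Lemma A.4** (Feasible directions). *Let $X\in\mathcal C$, and let $A\subseteq H$ be convex and weakly compact with $0\notin A$. Suppose that each $k$ with $\min_{a\in A}\langle a,k\rangle>0$ satisfies $X+tk\in\mathcal C$ for all small $t>0$. If $\operatorname{law}(X,V)$ is a strong regular normal, then $-V\in\mathbb R_{\ge0}A$.*

*Proof.* Such $k$ exist by separation, so they are dense in the dual cone of $A$. Each satisfies $\langle V,k\rangle\le0$. The cone $\mathbb R_{\ge0}A$ is closed and convex, and the bipolar theorem applies. ∎

## B Proofs for Section 3

### B.1 The half-space rule

We adapt the penalization proofs of the fuzzy sum rule and the mean value inequality [4, 12]. We use Stegall's principle [12, Section 1.4]: on a closed bounded subset of a Hilbert space, a proper lower semicontinuous function that is bounded below attains its minimum after adding a suitable linear functional of arbitrarily small norm.

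Throughout this subsection, the problem is admissible and $\mathcal J(\bar\mu)=0$.

**Lemma B.1** (Extraction). *Let $\operatorname{law}(X_n,V_n)$ be regular subgradients and $\operatorname{law}(Y_n,N_n)$ strong regular normals. Suppose that*

$$\operatorname{law}Y_n\to\bar\mu,\quad\|X_n-Y_n\|\to0,\quad\mathcal J(X_n)\to0,\quad\|V_n+N_n\|=o(1+\|V_n\|).$$

*Then $(V_n)$ is bounded, and a subsequence of $\operatorname{law}(X_n,V_n)$ converges to a multiplier.*

*Proof.* If $(V_n)$ is bounded, the normals are tight. By the SNC property, a subsequence converges in $W_2$, and the subgradients converge to the negative of its limit. If $\|V_n\|\to\infty$ along a subsequence, divide by $\|V_n\|$ and argue in the same way. This gives a unit horizon subgradient in $-\mathrm N^s_{\mathcal C}(\bar\mu)$, which is excluded. ∎

**Lemma B.2** (Exact penalty). *There are $L,\rho>0$ such that $\mathcal J(X)\ge-L\|X-Y\|$ whenever $Y\in\mathcal C$, $W_2(\operatorname{law}Y,\bar\mu)\le\rho$, and $\|X-Y\|\le\rho$.*

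*Proof.* Choose $\rho_0$ so that, within distance $2\rho_0$ of $\bar\mu$, we have $\mathcal J\ge-1$ everywhere and $\mathcal J\ge0$ on $\mathcal C$. If the claim fails, there are $\tilde Y_n\in\mathcal C$ and $\tilde X_n$ with $\operatorname{law}\tilde Y_n\to\bar\mu$ and $\|\tilde X_n-\tilde Y_n\|\to0$ at which

$$\Phi_n(X,Y)=\mathcal J(X)+n^2\|X-Y\|+n\|Y-\tilde Y_n\|^2$$

is negative. Apply Stegall's principle over $X,Y\in\tilde Y_n+\rho_0\mathbb B$ with $Y\in\mathcal C$. Take the perturbation of norm at most $1$, and so small that the minimizer $(X_n,Y_n)$ has $\Phi_n<0$.

Then $X_n\ne Y_n$, and both $X_n-\tilde Y_n$ and $Y_n-\tilde Y_n$ tend to zero. By lower semicontinuity, $\mathcal J(X_n)\to0$. The ball constraints are inactive for large $n$, and the penalty is smooth near the minimizer. Lemma A.3, applied in each variable, gives $V_n$ and $N_n$ as in Lemma B.1, with $\|V_n\|=n^2+O(1)$ and $\|V_n+N_n\|=O(n)$. This contradicts that lemma. ∎

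**Lemma B.3** (Mean value inequality). *Let $\bar Y_n\in\mathcal C$ with $\operatorname{law}\bar Y_n\to\bar\mu$, and let $0\neq h_n\to0$. Suppose $\mathcal J(\bar Y_n+h_n)\le-c\|h_n\|$ for some $c\ge0$. Along a subsequence, there are $V_n$ such that $\operatorname{law}(\bar Y_n,V_n)$ converges to a multiplier and*

$$\limsup_n\langle V_n,h_n\rangle/\|h_n\|\le-c .$$

*Proof.* Put $t=\|h_n\|$, $e=h_n/t$, and $\kappa=2L^2/t^2$. Consider

$$\Phi(X,Y,s)=\mathcal J(X)+\tfrac\kappa2\|X-Y-se\|^2+\|Y-\bar Y_n\|^2+(c-t)s$$

over $X,Y\in\bar Y_n+\frac\rho2\mathbb B$, $Y\in\mathcal C$, and $s\in[0,t]$. Its value at $(\bar Y_n+h_n,\bar Y_n,t)$ is at most $-t^2$. By Lemma B.2, $\Phi\ge-t^2/4$ when $s=0$.

Stegall's principle, with a sufficiently small perturbation of norm at most $t$, gives a minimizer $(X_n,Y_n,s_n)$ with $\Phi<-t^2/2$. Hence $s_n>0$. With $D_n=X_n-Y_n-s_ne$, Lemma B.2 yields

$$\tfrac\kappa2\|D_n\|^2-L\|D_n\|+\|Y_n-\bar Y_n\|^2\le Lt+t^2 .$$

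Thus $D_n\to0$ and $Y_n-\bar Y_n\to0$. Also $-L\|X_n-Y_n\|\le\mathcal J(X_n)\le t^2$.

Lemma A.3 gives a subgradient $V_n=-\kappa D_n+o(1)$ at $X_n$ and a normal $N_n=\kappa D_n+o(1)$ at $Y_n$. Since $s_n>0$, the perturbed derivative in $s$ is nonpositive, so $\langle V_n,e\rangle+c\le o(1)$. Now apply Lemma B.1. ∎

*Proof of Theorem 3.1.* For (ii), choose optimal pairs $(\bar Y_n,\bar Y_n+h_n)$ with $\bar Y_n\sim\bar\mu$ that satisfy the hypotheses of Lemma B.3. For $w\in\mathcal G^\perp$, Lemma A.1 gives $\langle w(\bar Y_n),h_n\rangle=0$. Hence $\liminf\|V_n-w(\bar Y_n)\|\ge c$.

For (i) with $w\ne0$, apply Lemma B.3 with $c=0$, $\bar Y_n=X_0$, and $h_n=X_{1/n}-X_0$ from Lemma A.1. For $w=0$, we only need one multiplier. If $|\partial\mathcal J|(\bar\mu)=0$, take $[0]$. Otherwise, use (ii). ∎

### B.2 Realization of balanced sets

From now on, $\bar\mu$ is absolutely continuous. A *frame* is a family $w_1,\dots,w_p\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, linearly independent in $L^2(\bar\mu)$, such that

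$$\sum_i\lambda_iw_i=\nabla\psi\qquad\text{for some }\lambda_i>0\text{ with }\sum_i\lambda_i=1\text{ and some }\psi\in C_c^\infty .$$

**Proposition B.4** (Realization of a frame). *For every frame and every $\varepsilon>0$, there is an admissible problem with the additional properties in Theorem 3.2 such that:*

- *each multiplier satisfies $\|\xi-w_i\|\le\varepsilon$ for some $i$;*
- *each index $i$ occurs for some multiplier.*

*Proof.* Put $u_i=w_i-\nabla\psi$, so that $\sum\lambda_iu_i=0$, and put $T(\mu)=\int\psi\,\mathrm d(\mu-\bar\mu)$. The letter $K$ denotes constants depending only on $d$, $\bar\mu$, and the frame. We choose $\eta\in(0,\frac18)$, then $c\in(0,1)$, then $s_0\in(0,\frac1{16})$, each sufficiently small in terms of the previous ones. Set

$$m=c^{3/2},\qquad\gamma=c\,m^{-1/2}=c^{1/4},\qquad\delta=\eta c/8 .$$

*Step 1: A norm.* Let $\mathbb D=\{D\in H\mid\mathbb E|D|_1\le1,\ |D|_1\le1/m\text{ a.e.}\}$ and

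$$Q(h)=\max_{D\in\mathbb D}\langle D,h\rangle=\max_{\mathbb P(B)=m}\tfrac1m\mathbb E\big[|h|_\infty1_B\big].$$

This is the conditional value-at-risk of $|h|_\infty$ [13]. It is a norm that depends only on the law of $h$, and

$$\mathbb E|h|_\infty\le Q(h)\le\operatorname{ess\,sup}|h|_\infty,\qquad cQ(h)\le\gamma\|h\|,\qquad\mathbb P\big(|h|_\infty>Q(h)\big)\le m .$$

Define $r(\mu)=\inf\{Q(X-X')\mid X\sim\mu,\ X'\sim\bar\mu\}$. This function is continuous and vanishes only at $\bar\mu$.

*Step 2: Opening gaps.* For a dyadic rational $q$, let $\ell(q)$ be the largest $\ell\in\{1,\frac12,\frac14,\dots\}$ with $q\in\ell\mathbb Z$. At time $s\ge0$, the *gap* at $q$ is the open interval centered at $q$ with half-width

$$a_s(q)=\min\{s,\ (\ell(q)/4-s)_+\}.$$

Centers of nonempty gaps are more than $4s$ apart, so the gaps are disjoint. For non-dyadic $x$, define

$$z_s(x)=x+\sum_q\operatorname{sgn}(x-q)\,\big(a_s(q)-|x-q|\big)_+ .$$

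This map sends points of a gap to its nearest endpoint and fixes the others. Let $Z_s$ apply $z_s$ to every coordinate. Then $Z_0=\mathrm{Id}$, and the following hold.

- **(Z1)** $|Z_{s'}-Z_s|_\infty\le|s'-s|$.
- **(Z2)** If $\ell=2^{-n}\in[8s,1]$, then $Z_s(x)$ lies in the same cube of the grid $\ell\mathbb Z^d$ as $x$, at distance at least $s$ from its boundary.
- **(Z3)** $(Z_{s'}-Z_s)/(s'-s)\to0$ weakly in $L^2(\bar\mu)$ as $0\le s<s'\to0$.

For (Z1), the summands are $1$-Lipschitz in $s$, and at most one is nonzero at any time. For (Z2), we have $a_s(q)=s$ on $\ell\mathbb Z$. For (Z3), the derivative $\partial_sz_s$ equals $\pm\operatorname{sgn}(x-q)$ on the gap at $q$ and vanishes off the gaps, so it has a primitive in $x$ bounded by $s$. The difference quotient is therefore bounded by $1$ and has a primitive bounded by $s'$. It tends to zero weakly-$*$ in $L^\infty$, which gives (Z3) because $\bar\mu$ has a density.

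*Step 3: Charts.* A *chart* of $\mu$ is a triple $(s,\bar X,h)$ with

$$0\le s\le s_0,\qquad\bar X\sim\bar\mu,\qquad Z_s(\bar X)+h\sim\mu .$$

It is *good* if $Q(h)<(1-\eta)s$.

For $s>0$, let $\ell_s$ be the power of two in $[8s,16s)$, and let $E_s=\{x\mid\operatorname{dist}(x_1,\ell_s\mathbb Z)<\eta s/2\}$. This periodic set has Lebesgue density greater than $\eta/16$. By absolute continuity and the choice of $c$ and $s_0$, we have $\bar\mu(E_s)\ge\eta/32>2m$ for $0<s\le s_0$.

By (Z2), any coupling of $\bar\mu$ with $Z_s(\bar X)$ moves the mass in $E_s$ by at least $(1-\eta/2)s$ in the first coordinate. Gluing and the triangle inequality give, for every chart,

$$(1-\eta/2)s-Q(h)\le r(\mu)\le s+Q(h).\tag{B.1}$$

In particular, every good chart satisfies

$$\eta s/2\le r(\mu)\le2s .\tag{B.2}$$

A good chart also forces $\mu(E_s)\le m$. Hence measures sufficiently close to $\bar\mu$ in total variation have no good chart.

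*Step 4: Independence of the chart.* We claim that any two good charts of $\mu$ satisfy

$$\big|\langle u_i(\bar X),h\rangle-\langle u_i(\bar X'),h'\rangle\big|\le\delta\,r(\mu)\qquad\text{for all }i .\tag{B.3}$$

Let their times be $s\le s'$, and put $\ell=\ell_{s'}$. Let $\hat x$ be the center of the cube of $\ell\mathbb Z^d$ containing $x$, and set $f(x)=\langle u_i(\hat x),x-\hat x\rangle$.

Write $X=Z_s(\bar X)+h$. Outside an event $B$ of probability at most $m$, we have $|h|_\infty<s$. There, $X$ and $\bar X$ lie in the same cube by (Z2), so pointwise

$$\big|f(X)-f(\bar X)-u_i(\bar X)\cdot(X-\bar X)\big|\le K\ell^2 .$$

On $B$, use $|f|\le K\ell$ and $\mathbb E[|X-\bar X|_\infty1_B]\le m(s+Q(h))$. Taking expectations gives

$$\Big|\langle u_i(\bar X),h\rangle-\int f\,\mathrm d(\mu-\bar\mu)\Big|\le K(m+\ell)\ell+|\langle u_i,Z_s-\mathrm{Id}\rangle| .$$

The second chart satisfies the corresponding estimate with the *same* $f$. By (Z3) and (B.2), the left side of (B.3) is at most $(Km+o(1))\,2r(\mu)/\eta$, where $o(1)\to0$ as $s_0\to0$. Since $m=c^{3/2}$, choosing $c$ and then $s_0$ small proves (B.3).

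*Step 5: The feasible set.* With $\inf\emptyset=+\infty$, define

$$P_i(\mu)=\inf_{\text{good charts}}\big\{\langle u_i(\bar X),h\rangle+cQ(h)-(1-3\eta)cs\big\},$$

$$g=\min\{0,\max_iP_i\},\qquad\mathcal C=\{T+g\ge0\}.$$

Goodness is an open condition on $h$, so gluing shows that each $P_i$ is upper semicontinuous. Hence $\mathcal C$ is closed. Also $g(\bar\mu)=0$, so $\bar\mu\in\mathcal C$, and (B.2) gives $g\ge-Kr/\eta$.

We claim that if $g(Y)<0$ and $Q(k)<\eta\,r(Y)/2$, then for all $i$

$$P_i(Y+k)\le P_i(Y)+\langle u_i(Y),k\rangle+cQ(k)+\omega(Y)\|k\|,\qquad\omega:=K\sqrt{r/\eta}.\tag{B.4}$$

Write $r=r(Y)$. Fix one good chart of $\operatorname{law}Y$, and let $\beta_i=\langle u_i(\bar X),h\rangle$ for that chart. Then $\sum\lambda_i\beta_i=0$. Let $e$ be the infimum of $cQ(h)-(1-3\eta)cs$ over all good charts. By (B.3), $|P_i(Y)-\beta_i-e|\le\delta r$. Since all $P_i(Y)$ are negative, averaging gives $e\le\delta r$.

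Consider a good chart within $\delta r$ of the infimum $P_i(Y)$. By (B.3) and (B.2),

$$cQ(h)-(1-3\eta)cs\le e+3\delta r\le4\delta r\le\eta cs .$$

Thus $Q(h)\le(1-2\eta)s$. Glue this chart to $(Y,k)$. Since $Q(k)<\eta s$, the triple $(s,\bar X,h+k)$ is a good chart of $\operatorname{law}(Y+k)$. Finally, $u_i$ is bounded and Lipschitz, so

$$\|u_i(\bar X)-u_i(Y)\|^2\le K\,\mathbb E|Y-\bar X|_\infty\le2Ks\le4Kr/\eta .$$

Letting the chart approach the infimum proves (B.4).

*Step 6: The objective.* Define $\mathcal J=T+\mathcal J_0$, where

$$\mathcal J_0(\mu)=\inf_{\text{all charts}}\Big\{\max_i\langle u_i(\bar X),h\rangle+2\gamma\|h\|-(1-4\eta)cs\Big\}.$$

The maximum is nonnegative because $\sum\lambda_iu_i=0$. Hence $\mathcal J$ is finite, and it is Lipschitz by gluing. Call the expression in braces the *cost* of the chart. Every chart satisfies

$$\text{cost}\ge g(\mu)+\gamma\|h\|+\eta cs .\tag{B.5}$$

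Indeed, let $R=\text{cost}-\gamma\|h\|-\eta cs$. If $R\ge0$, then $R\ge g(\mu)$. If $R<0$, then $cQ(h)\le\gamma\|h\|<(1-3\eta)cs$. The chart is then good, and $P_i(\mu)\le R$ for all $i$.

Since $W_2(\mu,\bar\mu)\le\|h\|+\sqrt d\,s$, (B.5) gives $\mathcal J\ge c'W_2(\cdot,\bar\mu)$ on $\mathcal C$ for some $c'>0$. The chart $(0,\bar X,0)$ gives $\mathcal J(\bar\mu)=0$.

*Step 7: Normals.* Let $X\in\mathcal C$ have law close to, but different from, $\bar\mu$. Then $T(X)\ge0$, and $T(X)+P_i(X)\ge0$ for some $i$. Put

$$A=\operatorname{conv}\Big(\{\nabla\psi(X)\}\cup\big(w_i(X)+c\mathbb D+\omega(X)\mathbb B\big)\Big).$$

This set is weakly compact and lies within $\gamma+\omega(X)$ of $\operatorname{conv}\{w_j(X)\}_j$. By linear independence, it is bounded away from $0$, uniformly near $\bar\mu$.

Suppose $\min_{a\in A}\langle a,k\rangle>0$, but $Y=X+tk\notin\mathcal C$ for arbitrarily small $t>0$. Then $T(Y)>0$, so $g(Y)<0$ and $T(Y)+P_i(Y)<0$. Since $r(X)>0$, we may apply (B.4) at $Y$ with displacement $-tk$. This gives

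$$T(X)+P_i(X)<-t\big(\langle w_i(X),k\rangle-cQ(k)-\omega(X)\|k\|\big)+o(t)<0,$$

a contradiction. By Lemma A.4, every strong regular normal $\operatorname{law}(X,V)$ has $-V\in\mathbb R_{\ge0}A$.

At $\bar\mu$ itself, a strong regular normal has the form $[b]$. For a field $v\in C_c^\infty$, the measures $(\mathrm{Id}+tv)_\#\bar\mu$ converge to $\bar\mu$ in total variation. By Step 3, $g$ vanishes on them for small $t$. Hence $\langle\nabla\psi,v\rangle>0$ implies $\langle b,v\rangle\le0$, and so $-b\in\mathbb R_{\ge0}\nabla\psi$.

Strong regular normals at points tending to $\bar\mu$ therefore have the form $\operatorname{law}(X_n,-t_na_n)$, with $t_n\ge0$ and

$$a_n=(1-\theta_n)\nabla\psi(X_n)+\theta_nw_{i_n}(X_n)+\theta_ncD_n+o(1),\qquad\theta_n\in[0,1],\ D_n\in\mathbb D .$$

Apart from an error tending to zero in $H$, the $a_n$ are uniformly bounded pointwise. Thus the laws of $(X_n,a_n)$ are relatively compact, and their limits are nonzero. If the normals converge narrowly, then $(t_n)$ must be bounded, and they converge in $W_2$. So $\mathcal C$ is SNC at $\bar\mu$, and the problem is admissible.

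Passing to the limit, each $\xi\in-\mathrm N^s_{\mathcal C}(\bar\mu)$ admits $t\ge0$, $\theta\in[0,1]$, and $i$ such that $v_\xi=t((1-\theta)\nabla\psi+\theta w_i)$ satisfies

$$\int|\upsilon-v_\xi(x)|_1\,\mathrm d\xi\le t\theta c,\qquad\|\xi-v_\xi\|\le t\gamma .\tag{B.6}$$

*Step 8: Subgradients.* We claim that every $\xi\in\partial\mathcal J(\bar\mu)$ and every field $v\in C_c^\infty$ satisfy

$$\langle\xi,v\rangle\le\max_i\langle w_i,v\rangle+2\gamma\|v\|,\qquad\int|\upsilon-v(x)|_1\,\mathrm d\xi\ge(1-4\eta)c .\tag{B.7}$$

Let $\xi_n\in\hat\partial\mathcal J(\mu_n)$ converge to $\xi$, and write $b_n=b_{\xi_n}$. By Lemma A.2, there are $t_n\in(0,1/n)$ with

$$\mathcal J(X+t_nk)\ge\mathcal J(X)+t_n\langle b_n(X),k\rangle-t_n/n\qquad\text{for all }X\sim\mu_n,\ \|k\|\le n .$$

Choose a chart $(s_n,\bar X_n,h_n)$ of $\mu_n$ with cost at most $\mathcal J_0(\mu_n)+t_n/n$, and put $X_n=Z_{s_n}(\bar X_n)+h_n$. Both $\mathcal J_0(\mu_n)$ and $g(\mu_n)$ tend to zero. By (B.5), $s_n\to0$ and $X_n-\bar X_n\to0$.

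Taking $k=v(X_n)$ and the chart $(s_n,\bar X_n,h_n+t_nk)$ proves the first inequality in (B.7).

For the second, take $k_n=(Z_{s_n+t_n}-Z_{s_n})(\bar X_n)/t_n$. The chart $(s_n+t_n,\bar X_n,h_n)$ represents $X_n+t_nk_n$ and lowers the cost by $(1-4\eta)ct_n$. By (Z3), both $\langle\nabla\psi(X_n),k_n\rangle$ and $\langle v(X_n),k_n\rangle$ tend to zero. Therefore

$$\langle b_n(X_n)-v(X_n),k_n\rangle\le-(1-4\eta)c+o(1).$$

Since $|k_n|_\infty\le1$, Jensen's inequality gives $\int|\upsilon-v(x)|_1\,\mathrm d\xi_n\ge(1-4\eta)c-o(1)$. This proves (B.7).

*Step 9: Every multiplier is near some $w_i$.* Let $\Lambda_1,\dots,\Lambda_p$ be the dual basis in the span of the frame, so $\langle w_i,\Lambda_j\rangle=1_{i=j}$. Put $\Lambda=\sum_j\Lambda_j$.

A multiplier $\xi$ satisfies both (B.6) and (B.7). Testing with $\pm\Lambda$ gives

$$|\langle\xi,\Lambda\rangle-1|\le2\gamma\|\Lambda\|,\qquad|\langle\xi,\Lambda\rangle-t|\le t\gamma\|\Lambda\| .$$

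Hence $|t-1|\le K\gamma$. Comparing the two $L^1$ bounds at $v=v_\xi$ gives $t\theta\ge1-4\eta$. Therefore $\|\xi-w_i\|\le K(\eta+\gamma)\le\varepsilon$.

*Step 10: Every index occurs.* Fix $i$ and $\bar X\sim\bar\mu$, and let $Y_s=Z_s(\bar X)+2cs\Lambda_i(\bar X)$. For small $c$ we have $Q(2cs\Lambda_i(\bar X))\le s/2$. This defines a good chart, and $r(Y_s)\le3s/2$.

By (Z3), $T(Y_s)=2cs\lambda_i+o(s)$. Applying (B.3) and (B.1) to an arbitrary good chart of $\operatorname{law}Y_s$ gives

$$P_i(Y_s)\ge2cs(1-\lambda_i)-(\delta+c)\,r(Y_s).$$

Thus $T(Y_s)>0$ and $T(Y_s)+P_i(Y_s)>0$ for small $s$, so $Y_s\in\mathcal C$. On the other hand,

$$\mathcal J(Z_s(\bar X))\le-(1-4\eta)cs+o(s)\le-cs/2 .$$

Lemma B.3, with the displacements $-2cs\Lambda_i(\bar X)$, yields a multiplier with $\langle\xi,\Lambda_i\rangle\ge\frac14$. For small $\eta+\gamma$, its index in Step 9 must be $i$. ∎

It remains to find frames near a given balanced set.

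**Lemma B.5** (Existence of frames). *Let $\mathcal U\subseteq\mathcal V$ be open and balanced. There is a frame with all $[w_i]\in\mathcal U$. It can be chosen to meet any finitely many prescribed nonempty open subsets of $\mathcal U$.*

*Proof.* Variations of the form $[v]$ are dense in $\mathcal V$. To see this, partition $\mathbb R^d$ into small cubes. On each cube, let $v$ push the normalized atomless measure $\bar\mu$ to the conditional law of the velocity. Consequently, $O=\{v\in L^2(\bar\mu)\mid[v]\in\mathcal U\}$ is open and represents a dense subset of $\mathcal U$.

Suppose $\operatorname{conv}O$ misses $\mathcal G$. Separation gives a nonzero $w\in\mathcal G^\perp$ with $\langle v,w\rangle>0$ on $O$, so $\langle\xi,w\rangle\ge0$ on $\mathcal U$. But if $\xi\in\mathcal U\cap\mathcal H_w$, then $\xi-tw\in\mathcal U$ for small $t>0$, a contradiction.

The open set $\operatorname{conv}O$ therefore contains some $\nabla\psi\ne0$ with $\psi\in C_c^\infty$. Write $\nabla\psi=\sum_{i\le p}\lambda_iv_i$ as a convex combination with $v_i\in O$ and $\lambda_i>0$. By openness, finitely many prescribed elements of $O$ can be included with small weights.

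Since $L^2(\bar\mu)$ is infinite-dimensional, we can approximate $v_1,\dots,v_{p-1}$ by fields $w_i\in C_c^\infty$ such that $w_1,\dots,w_{p-1},\nabla\psi$ are linearly independent. Define $w_p$ by $\sum\lambda_iw_i=\nabla\psi$. Then $w_p$ is close to $v_p$, and the $w_i$ form the required frame. ∎

*Proof of Theorem 3.2.* Necessity follows from Theorem 3.1(i), since $\mathcal S$ is compact and each $\mathcal H_w$ is closed.

For sufficiency, let $\mathcal U$ be the open $\varepsilon$-neighborhood of $\mathcal S$. Apply Lemma B.5, prescribing the $\varepsilon$-balls around a finite $\varepsilon$-net of $\mathcal S$. Since $W_2(\xi,[w_i])\le\|\xi-w_i\|$, Proposition B.4 gives a multiplier set within Hausdorff distance $3\varepsilon$ of $\mathcal S$. ∎

*Proof of Corollary 3.3.* Sufficiency is Theorem 3.1(i). If $\mathcal K$ contains no $\mathcal H_w$, its complement is open and balanced. Lemma B.5 and Proposition B.4 then give a problem with all its multipliers outside $\mathcal K$. ∎

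### B.3 Unique multipliers

We use the scalar case of the Kinderlehrer–Pedregal theorem [14]. Consider a measurable family of mean-zero probability measures on $\mathbb R^d$, indexed by a cube and supported in a common ball. Such a family is the Young measure of the gradients of uniformly Lipschitz functions that vanish on the boundary of the cube and converge uniformly to zero.

**Lemma B.6** (A path of gradients). *If $b_\xi\in\mathcal G$, there is a path $(\phi_s)_{s\ge1}$ in $C_c^\infty$, locally Lipschitz in the $C^2$ norm, with $[\nabla\phi_s]\to\xi$ as $s\to\infty$.*

*Proof.* It suffices to treat $b_\xi=0$, since we can then add a piecewise affine path of potentials whose gradients converge to $b_\xi$.

Truncate $\xi$ in position and velocity, recenter it, and apply the cited theorem. Mollification and a diagonal argument give $\psi_n\in C_c^\infty$ with $\|\psi_n\|_\infty\to0$ and $[\nabla\psi_n]\to\xi$.

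Choose $\sigma_n\searrow0$ with $\|\psi_{n+1}-\psi_n\|_\infty=o(\sigma_n)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. As $t$ crosses a large bounded interval,

$$\psi_n+\chi\big((t-x_1)/\sigma_n\big)(\psi_{n+1}-\psi_n)$$

moves from $\psi_n$ to $\psi_{n+1}$. The functions $|\nabla\psi_n|^2$ are uniformly $\bar\mu$-integrable, and slabs of width $\sigma_n$ have uniformly vanishing mass. Hence the gradient of this function differs from

$$1_{\{x_1>t\}}\nabla\psi_n+1_{\{x_1\le t\}}\nabla\psi_{n+1}$$

by $o(1)$ in $L^2(\bar\mu)$, uniformly in $t$.

For any sequence $t_n$, the variations induced by the last field converge to $\xi$. Indeed, pass to a subsequence with $t_n\to t\in[-\infty,\infty]$, replace $t_n$ by $t$ at a vanishing cost, and use that $\bar\mu\{x_1=t\}=0$. Concatenating the paths completes the proof. ∎

*Proof of Theorem 3.4.* Necessity follows from Theorem 3.1(i) applied to $\pm w$. For $\xi=[0]$, minimize $W_2(\cdot,\bar\mu)^2$ without constraints. So assume $\xi\ne[0]$ and $b_\xi\in\mathcal G$.

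*Step 1: The problem.* Take the path of Lemma B.6. Let $B(s)\ge1$ be continuous, increasing, and unbounded, and let it bound the $C^2$ norms and the Lipschitz constant of the path on $[1,s+1]$. For $r\in(0,1]$, define $s(r)$ by

$$\log(1/r)=\int_1^{s(r)}B(u+1)^2\,\mathrm du ,$$

and put $s(r)=1$ for $r\ge1$. Write $\varphi_r=\phi_{s(r)}$ and $\alpha(r)=1/B(s(r))$. Then $r|s'(r)|\le\alpha(r)^2$, and $r\le e^{-B(s(r))^2}$ once $s(r)\ge2$. Hence $\alpha(r)\to0$ and $r\|\nabla^2\varphi_r\|_\infty\to0$ as $r\to0$.

With $r=W_2(\mu,\bar\mu)$ and $g(\bar\mu)=0$, define

$$g(\mu)=\int\varphi_r\,\mathrm d(\mu-\bar\mu),\qquad\mathcal J=g+r^2,\qquad\mathcal C=\{g\ge0\}.$$

Clearly $\bar\mu$ is the unique global minimizer. Replacing $\varphi_r$ by $\varphi_{r'}$ changes the integral by at most $\|\nabla\varphi_{r'}-\nabla\varphi_r\|_\infty$ times the distance of the measure from $\bar\mu$. Hence, for $X\sim\mu\ne\bar\mu$,

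$$\big|g(X+k)-g(X)-\langle\nabla\varphi_r(X),k\rangle\big|\le\alpha(r)\|k\|+o(\|k\|).\tag{B.8}$$

For $X\sim\bar\mu$ and $(X,X+k)$ optimal with $\|k\|=r$, Taylor's formula gives

$$g(X+k)=\langle\nabla\varphi_r(X),k\rangle+o(r).\tag{B.9}$$

The Hessian bound also gives $(\mathrm{Id},\nabla\varphi_r)_\#\mu\to\xi$ as $\mu\to\bar\mu$. These estimates bound $\operatorname{lip}g$ on bounded sets. Since the Wasserstein space is geodesic, $g$ and $\mathcal J$ are locally Lipschitz.

*Step 2: Normals.* At $\mu\ne\bar\mu$ near $\bar\mu$, (B.8) lets us apply Lemma A.4 with $A=\nabla\varphi_r(X)+\alpha(r)\mathbb B$. Thus unit strong regular normals at such points converge to $-\xi/\|\xi\|$ as $\mu\to\bar\mu$.

At $\bar\mu$, let $[b]$ be a strong regular normal with $\|b\|=\|\xi\|$, and suppose $a=\|\xi+b\|>0$. For $v_r=b+\nabla\varphi_r$, both $\langle v_r,b\rangle$ and $\langle v_r,\nabla\varphi_r\rangle$ tend to $a^2/2$. Since $b\in\mathcal G$, we may replace $b$ in the definition of $v_r$ by the gradient of a test function, keeping both limits positive.

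For small $r$, the map $\mathrm{Id}+rv_r/\|v_r\|$ is then the gradient of a convex function, hence optimal. By (B.9), it pushes $\bar\mu$ into $\mathcal C$, which contradicts the normality of $[b]$. Therefore $[b]=-\xi$.

It follows that $-\mathrm N_{\mathcal C}^s(\bar\mu)\subseteq\mathbb R_{\ge0}\xi$. Moreover, narrowly convergent normals must have bounded norms, and hence converge in $W_2$. So the problem is admissible.

*Step 3: Subgradients.* By (B.8), both $|\partial\mathcal J|(\mu)$ and $\operatorname{lip}\mathcal J(\mu)$ tend to $\|\xi\|$ as $\mu\to\bar\mu$ with $\mu\neq\bar\mu$. At $\bar\mu$, both equal $\|\xi\|$ by (B.9), where the lower bound uses $k=-r\nabla\varphi_r(X)/\|\nabla\varphi_r\|$.

By (2.1), every element of $\partial\mathcal J(\bar\mu)$ has norm $\|\xi\|$. Together with Step 2, this gives $\mathcal M(\mathcal J,\mathcal C)\subseteq\{\xi\}$. The multiplier set is nonempty by Theorem 3.1, so equality holds. ∎
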